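\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{High-Rate Binary Codes Attaining the Delsarte Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Delsarte linear program bounds the size of a binary code of length $n$ and minimal distance $d$ by optimizing over quasicodes.
We determine exactly when some optimal quasicode comes from a code, provided that $n/d$ exceeds an absolute constant.
In this range it never happens for $d\geq5$.
Apart from the trivial cases $d\le 2$, it happens only for the parameters of the Hamming and extended Hamming codes, shortened at most twice.
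In the smaller range $5\le d\le n2^{-C\sqrt{\log_2 n}}$, with $C$ an absolute constant, every code falls short of the bound by at least $2^{n/6}$ words.
The proof does not solve the linear program.
It locates the zeros of an unknown dual optimum by analytic means, and shows that they are not divisible by enough powers of $2$ to be the dual weights of a code.
\end{abstract}

\maketitle

\section{Introduction}

Protecting messages against noise leads to a packing problem: one wants many binary words, any two of which differ in many positions.
Write $|x|$ for the number of nonzero coordinates of $x\in\F_2^n$.
A \emph{code} of length $n$ is a nonempty set $\cC\subseteq\F_2^n$, not necessarily linear, and its \emph{minimal distance} is the least value of $|x-y|$ over distinct $x,y\in\cC$.
Let $M(n,d)$ be the largest size of a code of length $n$ with minimal distance at least $d$.

Many of the best-known exact solutions of packing problems are certified by linear programming.
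This is so for the Hamming, Golay, and Nordstrom--Robinson codes, and for sphere packing in dimensions $8$ and $24$ \cite{Viazovska,CKMRV}.
We ask how often this can happen in $\F_2^n$.

The \emph{Krawtchouk polynomials} $K_j(i)=K_j(i;n)$ are defined by
\[ \sum_j K_j(i;n)x^j=(1-x)^i(1+x)^{n-i}. \]
The \emph{distance distribution} of $\cC$ is given by $A_i=|\cC|^{-1}|\{(x,y)\in\cC^2:|x-y|=i\}|$.
Delsarte \cite{Delsarte72} showed that if $\cC$ has minimal distance at least $d$, then this vector is feasible for the program
\begin{align*}
\max\quad & |A|=A_0+\dots+A_n\\
\text{such that}\quad & \textstyle\sum_i A_iK_j(i)\ge0\quad\text{for }1\le j\le n,\\
& A_0=1,\qquad A_i=0\ \text{ for }0<i<d,\qquad A_i\ge0\ \text{ for }i\ge d.
\end{align*}
Its feasible points are called \emph{quasicodes}, and we write $L(n,d)$ for its optimal value.
The dual program is
\begin{align*}
\min\quad & \textstyle\sum_j c_j\binom nj\\
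\text{such that}\quad & \textstyle\sum_j c_jK_j(i)\le0\quad\text{for }d\le i\le n,\\
& c_0=1,\qquad c_j\ge0\ \text{ for }1\le j\le n.
\end{align*}
Thus $M(n,d)\le L(n,d)$.
We say that the bound is \emph{attained} if equality holds, that is, if some optimal quasicode is the distance distribution of a code.

Li \cite{Li} studied the optimal quasicodes themselves.
He proved that they are unique when $d\le2$ or $d>n/2$, found examples in which they are not, and showed that quasicodes can be extended and punctured just as codes can.
Whether an optimal quasicode is a code has been studied mainly where an explicit dual solution is available.
The classical case is that of perfect codes.
These meet the Hamming bound, and hence attain the Delsarte bound, and they were classified by van Lint, Tiet\"av\"ainen, and Zinoviev and Leontiev (see \cite{Tietavainen,vanLint}).
Best and Brouwer \cite{BB} evaluated the program for $d=3$, and hence for $d=4$.
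The closest result to ours is due to Liu \cite{Liu}, who evaluated $L(n,6)$ for even $n\ge18$ and proved that $M(n,6)\le\lfloor L(n,6)\rfloor-1$ for these lengths, with a gap of size $2^{n-o(n)}$.
For $d$ proportional to $n$, Salmon \cite{Salmon} determined the exponential growth rate of $L(n,d)$, which does not by itself decide whether the bound is attained.

Our main results are stated in Section~\ref{sec:attain}.
We prove that there is an absolute constant $C$ such that
\[ M(n,d)<L(n,d)\qquad\text{whenever } d\ge5 \text{ and } n\ge Cd. \]
This completes the list of pairs with $n\ge Cd$ for which the bound is attained.
Beyond $d\le2$, they are the parameters of the Hamming and extended Hamming codes shortened at most twice.
Under the stronger hypothesis $n\ge2^{C\sqrt{\log_2n}}d$, still with $d\ge5$, we show that $M(n,d)\le L(n,d)-2^{n/6}$, so that rounding the bound down does not make it sharp.
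This covers $5\le d\le n^{1-\gamma}$ for any fixed $\gamma>0$ and all large $n$.
We do not compute the constants.

The last step of the proof follows the theory of perfect codes.
There the dual weights are the zeros of the Lloyd polynomial, and their product must be divisible by a larger power of $2$ than integers so close together can supply.
Liu makes the same comparison for his explicit quartic.
For general $d$ we have no formula for a dual optimum, and the main work is to show that it nevertheless behaves like the square of a Lloyd polynomial.
If $d=2e+2$, the ratio $n/d$ is large, and a code comes close to the bound, we show that the even zeros of a symmetrized dual optimum form at most about $e$ clusters within $O(\sqrt{en})$ of $n/2$, with few exceptions.

Section~\ref{sec:prelim} collects facts about Krawtchouk polynomials.
Section~\ref{sec:attain} treats $d\le4$ and states the main theorems.
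Section~\ref{sec:decomp} replaces a dual optimum by a polynomial and estimates its growth, and Section~\ref{sec:zeros} locates its zeros.
Section~\ref{sec:div} finishes the proofs.

\section{Preliminaries on Krawtchouk polynomials}\label{sec:prelim}

Put $t_j=1-2j/n$.
For $0\le i\le n$, let $k_i$ be the polynomial of degree $i$ with
\[ k_i(t_j)=K_i(j)\Big/\binom ni=K_j(i)\Big/\binom nj\qquad(0\le j\le n). \]
Let $\mu$ be the probability measure with mass $2^{-n}\binom nj$ at $t_j$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

\begin{lemma}[{see \cite[Ch.~5, \S7]{MS}}]\label{lem:basic}
The following hold.
\begin{enumerate}
\item $k_i(1)=1$ and $|k_i(t_j)|\le1$.
\item $k_i(-t)=(-1)^ik_i(t)$ and $k_{n-i}(t_j)=(-1)^jk_i(t_j)$.
\item $\int k_ik_l\,d\mu=\delta_{il}/\binom ni$.
\item $tk_i=(1-\frac in)k_{i+1}+\frac in k_{i-1}$ for $0\le i<n$.
\end{enumerate}
\end{lemma}

The next three lemmas are also standard, and we include their short proofs.

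\begin{lemma}\label{lem:roots}
For $1\le i\le n/2$, the zeros of $k_i$ are real and have absolute value at most $2\sqrt{i/n}$, and the leading coefficient lies between $1$ and $2^i$.
In particular $|k_i(t)|\le(2|t|+4\sqrt{i/n})^i$ for all complex $t$.
\end{lemma}
\begin{proof}
By the recurrence, the leading coefficient is $\prod_{l<i}(1-l/n)^{-1}$.
The zeros are the eigenvalues of the operator $T$ of multiplication by $t$ on $\mathbb R[t]/(k_i)$.
In the basis $k_l/\|k_l\|$, $l<i$, its matrix is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{(l+1)(n-l)}/n\le\sqrt{i/n}$.
\end{proof}

For a polynomial $P$, write $\Delta_sP(t)=(P(t)-P(s))/(t-s)$.

\begin{lemma}\label{lem:divide}
If $1\le i\le n/2$ and $s>2\sqrt{i/n}$, then $\Delta_sk_i$ is a nonnegative combination of $k_0,\dots,k_{i-1}$.
\end{lemma}
\begin{proof}
In the basis $k_0,\dots,k_{i-1}$, the operator $T$ above has nonnegative entries and spectral radius less than $s$.
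Since $(s-t)\Delta_sk_i\equiv k_i(s)\pmod{k_i}$, we have $\Delta_sk_i=k_i(s)\sum_{m\ge0}s^{-m-1}T^mk_0$.
Finally $k_i(s)>0$ by Lemma~\ref{lem:roots}.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $s_1<\dots<s_r$ lie in $[-1,1]$ and be at least $2/n$ apart.
If $\deg E<r$ and $|E(s_l)|\le\varepsilon$ for all $l$, then $|E(t)|\le\varepsilon(2n)^{r-1}/(r-1)!$ for all complex $t$ with $|t|\le1$.
\end{lemma}
\begin{proof}
The $l$-th Lagrange basis polynomial is bounded on the unit disc by $n^{r-1}/((l-1)!(r-l)!)$. Sum over $l$.
\end{proof}

\section{Attainment of the bound}\label{sec:attain}

The parity phenomenon reduces the problem to even $d$.
A quasicode is \emph{even} if $A_i=0$ for all odd $i$.

\begin{lemma}[{see \cite[Sections 4 and 5]{Li}}]\label{lem:parity}
Let $d$ be even. Then $L(n-1,d-1)=L(n,d)$ and $M(n-1,d-1)=M(n,d)$.
Moreover, $L(n,d)$ is achieved by an even quasicode, and $M(n,d)$ by a code whose words all have even weight.
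\end{lemma}

For an even quasicode $A$, define
\begin{equation}\label{eq:Ba}
B_j=\frac1{|A|}\sum_iA_iK_j(i),\qquad a_i=\sum_jB_jk_i(t_j)=\frac{2^nA_i}{|A|\binom ni},
\end{equation}
where the last equality follows from orthogonality.
Then $B_j=B_{n-j}\ge0$ and $B_0=1$.
Conversely, any such vector $B$ comes from an even quasicode with $|A|=2^n/\sum_jB_j$, provided that the $a_i$ are nonnegative and vanish for $0<i<d$.
For any function $F(j)=\sum_i\varphi_ik_i(t_j)$ we have
\begin{equation}\label{eq:pairing}
\sum_{j=0}^nB_jF(j)=\frac{2^n\varphi_0}{|A|}+\sum_{i\ge d}a_i\varphi_i.
\end{equation}

\subsection{The case $d\le4$}

For $d=1$ and $d=2$ the bound is attained by the whole space and by the even-weight code \cite[Section 3]{Li}.
The evaluation for $d=4$ goes back to Best and Brouwer \cite{BB}.
They add an inequality in one residue class, so we give a proof for the unmodified program.

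\begin{proposition}\label{prop:four}
Let $n\ge4$, and put $N=n,\ n+1,\ n+2,\ n+1$ according as $n\equiv0,1,2,3\pmod4$.
Then $L(n,4)=2^{n-1}/N$.
The bound is attained if and only if $n\in\{2^m,2^m-1,2^m-2\}$ for some $m$.
\end{proposition}
\begin{proof}
Put $z=n-2j$, so that $z^2=n+n(n-1)k_2(t_j)$, and recall that $(-1)^j=k_n(t_j)$.
Take $F=z^2$ if $4\mid n$, take $F=z^2-1$ if $n$ is odd, and take $F=z^2-2-2(-1)^j$ if $n\equiv2\pmod4$.
In each case $F\ge0$ and $\varphi_i\le0$ for $i\ge4$, so \eqref{eq:pairing} gives $|A|\le2^{n-1}\varphi_0/F(0)=2^{n-1}/N$.

For the reverse inequality, first let $n\not\equiv2\pmod4$ and put $j=\lfloor n/2\rfloor$.
Set $B_0=B_n=1$, and place a further mass $2N-2$ symmetrically on $\{j,n-j\}$.
Then
\[ a_{2l}=2+(2N-2)k_{2l}(t_j),\qquad k_{2l}(t_j)=(-1)^l\binom jl\Big/\binom n{2l}. \]
The ratio $|k_{2l+2}(t_j)/k_{2l}(t_j)|=(2l+1)/(N-2l-1)$ increases with $l$, and $|k_{2l}(t_j)|=1/(N-1)$ for $l=1$ and $l=N/2-1$.
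So $a_2=0$, and $a_{2l}\ge0$ for $l<N/2$.
If $4\mid n$, then also $a_n=2N$.
This gives a quasicode with $|A|=2^{n-1}/N$.

If $n\equiv2\pmod4$, take the quasicode $A$ just constructed for length $n+1$, and put $A_i'=(1-\frac i{n+1})A_i$.
Differentiating the generating function gives
\[ 2(n+1-i)K_j(i;n)=(n+1-j)K_j(i;n+1)+(j+1)K_{j+1}(i;n+1). \]
Hence $A'$ is a quasicode of length $n$, and the case $j=0$ shows that $|A'|\ge|A|/2=2^{n-1}/N$.

Finally, $2^{n-1}/N$ is an integer only for the listed lengths.
For these it is the size of an extended Hamming code shortened at most twice.
\end{proof}

\subsection{The case $d\ge5$}

We now state our two main theorems.
Their proofs use the tools of Sections~\ref{sec:decomp} and~\ref{sec:zeros}, and are given in Section~\ref{sec:div}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that $M(n,d)<L(n,d)$ whenever $d\ge5$ and $n\ge Cd$.
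\end{theorem}

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ such that $M(n,d)\le L(n,d)-2^{n/6}$ whenever $d\ge5$ and $n\ge2^{C\sqrt{\log_2n}}d$.
\end{theorem}

Together with Lemma~\ref{lem:parity} and Proposition~\ref{prop:four}, Theorem~\ref{thm:main} gives the classification.

\begin{corollary}
Let $C$ be as in Theorem~\ref{thm:main}, and let $n\ge Cd$.
Then the Delsarte bound is attained if and only if one of the following holds:
\begin{enumerate}
\item $d\le2$;
\item $d=3$ and $n\in\{2^m-1,2^m-2,2^m-3\}$ for some $m$;
\item $d=4$ and $n\in\{2^m,2^m-1,2^m-2\}$ for some $m$.
\end{enumerate}
\end{corollary}

\begin{example}
The simplex codes attain the bound with $n=2d-1$ and $d$ an arbitrarily large power of $2$ \cite[Section 3.1]{Li}.
So a lower bound on $n/d$ is needed in Theorem~\ref{thm:main}, even if finitely many exceptions are allowed.
\end{example}

\begin{question}
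What is the least admissible constant in Theorem~\ref{thm:main}?
Is there an analogous classification over every alphabet of prime power size?
\end{question}

\section{Krawtchouk decomposition of dual optima}\label{sec:decomp}

If either theorem is false, then by Lemma~\ref{lem:parity} there is a sequence of pairs $(n,d)$ with
\begin{equation}\label{eq:setup}
d=2e+2,\qquad e\ge2,\qquad \sigma:=\sqrt{e/n}\to0,\qquad L(n,d)-M(n,d)\le2^{n/6}.
\end{equation}
We work along such a sequence for the rest of the paper, and every assertion is made for its sufficiently late terms.
The integer $e$ may be bounded or unbounded.

We also fix a constant $0<\eta\le1/100$, to be chosen in Section~\ref{sec:zeros}.
Constants implied by $O(\cdot)$ are absolute and do not depend on $\eta$, while those in $O_\eta(\cdot)$ may.
How late a term must be may depend on $\eta$.
We often use that $\sigma^{-O(e)}$ is at most $2^{o(n)}$, as is $(2n)^r/r!$ for $r=O(e)$.

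\subsection{Reduction to a polynomial}

Let $\cC$ be a code with minimal distance at least $d$ and $M(n,d)$ words, all of even weight.
Define $B_j$ and $a_i$ from its distance distribution by \eqref{eq:Ba}, and put
\[ \rho=|\cC|/2^{n-1},\qquad\theta=2(L(n,d)-|\cC|)/|\cC|. \]
The Gilbert--Varshamov bound, and the Hamming bound for the punctured code, give
\begin{equation}\label{eq:rho}
2^{-o(n)}\le\rho\le\binom ne^{-1}\le\sigma^{2e},\qquad 0\le\theta\le2^{-5n/6+o(n)}.
\end{equation}

Let $c$ be any dual optimum, and symmetrize it:
\[ F(j)=\frac{c_j+c_{n-j}}{1+c_n}=\sum_{i=0}^n\varphi_ik_i(t_j). \]
Then $F(j)=F(n-j)\ge0$ and $F(0)=1$.
Regarding $F$ as a function of $t_j$, orthogonality gives
\[ \varphi_i=\binom ni\int Fk_i\,d\mu=\binom ni\frac{1+(-1)^i}{2^n(1+c_n)}\sum_jc_jK_j(i). \]
Hence $\varphi_i\le0$ for all $i>2e$, and $0<\varphi_0\le L(n,d)/2^{n-1}\le2\sigma^{2e}$.
From \eqref{eq:pairing} we obtain an approximate form of complementary slackness,
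\begin{equation}\label{eq:slack}
\sum_{0<j<n}B_jF(j)+\sum_{i\ge d}a_i|\varphi_i|\le\theta.
\end{equation}

Since $\cC$ is an actual code, all intermediate even distances occur in it often.
This is the counting version of the Frankl--R\"odl theorem \cite{FR}, due to Keevash and Long.

\begin{theorem}[{\cite[Theorem 9]{KL}}]\label{thm:KL}
For $\varepsilon,\varepsilon'\in(0,1/2)$ there is $\delta>0$ such that every code in $\F_2^n$ with more than $2^{(1-\delta)n}$ words has $A_i\ge2^{-\varepsilon'n}\binom ni$ for all even $i$ with $\varepsilon n<i<(1-\varepsilon)n$.
\end{theorem}

Put $D=\lfloor\eta^2n/5\rfloor$ and $\tau=2^{-n/100}$.
Note that $d\le D$ and $2\sqrt{D/n}<\eta$.
Theorem~\ref{thm:KL} gives $a_i\ge2^{-n/4}$ for even $i$ with $D<i<n-D$.
As $\varphi_i=0$ for odd $i$, \eqref{eq:slack} yields $\sum_{D<i<n-D}|\varphi_i|\le2^{n/4}\theta\le\tau$.
Define
\[ P=\sum_{i\le D}\varphi_ik_i,\qquad Q=\sum_{i\le D}\varphi_{n-i}k_i,\qquad G=P+Q=\sum_{i\le D}g_ik_i. \]

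\begin{lemma}\label{lem:G}
We have $g_i\le0$ for $i>2e$.
For even $j$ we have $|G(t_j)-F(j)|\le\tau$, and in particular $|G(1)-1|\le\tau$.
For odd $j$ with $t_j\ge\eta$ we have $G(t_j)\le F(j)+\tau$.
\end{lemma}
\begin{proof}
The first claim holds because $g_i=\varphi_i+\varphi_{n-i}$.
By Lemma~\ref{lem:basic}, $|F(j)-P(t_j)-(-1)^jQ(t_j)|\le\tau$ for all $j$, which gives the second.
The coefficients of $Q$ are nonpositive, so $Q(t)\le0$ for $t\ge\eta$ by Lemma~\ref{lem:roots}.
Thus $G\le P-Q$ there, which gives the third.
\end{proof}

\subsection{Size of the coefficients}

The next proof uses the single constraint $\varphi_d\le0$ to show that $F\,d\mu$ is concentrated near $t=0$.
This use of the sign constraints goes back to Samorodnitsky \cite{Sam}.

\begin{lemma}\label{lem:coef}
We have $|g_i|\le2^{O(e)}\sigma^{2e-i}$ for $i\le2e$.
Moreover $\sum_i|g_i|\le2^{O(e)}$ and $\|G\|\le2^{O(e)}\sigma^{2e}$.
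\end{lemma}
\begin{proof}
Put $w=|t|+4\sigma$.
For $i\le d\le4e$, Lemma~\ref{lem:roots} places the zeros of $k_i$ in $[-4\sigma,4\sigma]$ and gives $|k_i|\le(2w)^i$.
If $t$ is real and $|t|\ge12\sigma$, then, since $d$ is even,
\[ k_d(t)\ge(|t|-4\sigma)^d\ge(w/2)^d. \]
If $|t|<12\sigma$, then $(w/2)^d\le(8\sigma)^d$ and $|k_d(t)|\le(32\sigma)^d$.
So $(w/2)^d\le k_d+(40\sigma)^d$ on the whole real line.

Integrate this against the probability measure $d\nu=F\,d\mu/\varphi_0$.
Since $\varphi_d\le0$, we get $\int w^d\,d\nu\le(80\sigma)^d$.
By H\"older's inequality, $\int w^i\,d\nu\le(80\sigma)^i$ for $i\le d$.
For $i\le2e$, both $|\varphi_i|$ and $|\varphi_{n-i}|$ are therefore at most
\[ \binom ni\varphi_0\int|k_i|\,d\nu\le\frac{n^i}{i!}\,2\sigma^{2e}(160\sigma)^i=2\sigma^{2e-i}\frac{(160e)^i}{i!}\le2\exp(160e)\,\sigma^{2e-i}. \]
This proves the first claim.
The second follows because the remaining $g_i$ are nonpositive and $\sum_ig_i=G(1)>0$.
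For the third, use the triangle inequality and note that $\|k_i\|=\binom ni^{-1/2}$ is at most $(2\sigma)^i$ for $i\le2e$, and at most $(2\sigma)^{2e}$ for $2e<i\le D$.
\end{proof}

\subsection{Growth in the complex plane}

Although the degree of $G$ may be proportional to $n$, it grows like $t^{2e}$ over a wide range of radii.

\begin{proposition}\label{prop:growth}
Let $\Phi(R)$ be the maximum of $|G|$ on the complex disc $|t|\le R$.
Then $\log\Phi(R)=2e\log R+O(e)$ uniformly for $\sigma\le R\le1/4$.
\end{proposition}
\begin{proof}
Let $|t|\le R$.
By Lemma~\ref{lem:roots}, $|k_i(t)|\le(8R)^i$ for $i\le2e$.
For $2e<i\le D$ the same lemma gives
\[ |k_i(t)|\le(4R)^i+(64i/n)^{i/2}\le(4R)^{2e}+(128\sigma^2)^e, \]
since $(64x/n)^{x/2}$ decreases for $0<x\le D$.
Lemma~\ref{lem:coef} now shows that $\Phi(R)\le2^{O(e)}R^{2e}$.

For the lower bound, write $G=\sum_{l\le D}b_lt^l$.
Let $X_l$ be the Markov chain that starts at $X_0=0$ and moves from $i$ to $i-1$ with probability $i/n$, and otherwise to $i+1$.
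The recurrence in Lemma~\ref{lem:basic} says that $t^l=\sum_i\Pr(X_l=i)k_i$.
Setting $p_l=\Pr(X_l\le2e)$, we obtain
\[ \frac12\le G(1)\le\sum_{i\le2e}g_i=\sum_{l\le D}b_lp_l. \]
If $l>2e$ and $X_l\le2e$, then at least $(l-2e)/2$ of the first $l$ steps go down, and each does so with conditional probability at most $l/n$.
Hence $p_l\le2^l(l/n)^{(l-2e)/2}$ for $l>2e$.

Cauchy's estimate $|b_l|\le\Phi(R)R^{-l}$ and the inequality $R\ge\sigma$ now give $|b_l|p_l\le2^{6e}\Phi(R)R^{-2e}$ for all $l\le4e$.
For $l>4e$ we use $|b_l|\le4^l\Phi(1/4)$ instead, and obtain
\[ |b_l|p_l\le2^{O(e)}(4096\,l/n)^{l/4}. \]
As $4096D/n<\exp(-2)$, these bounds decrease by a factor of at least $\exp(1/4)$ at each step.
Their sum is thus at most $2^{O(e)}\sigma^{2e}$, which is less than $1/4$.
Therefore $1/4\le(4e+1)2^{6e}\Phi(R)R^{-2e}$.
\end{proof}

\section{Zeros of dual optima}\label{sec:zeros}

Call a polynomial $E$ \emph{negligible} if $|E|\le2^{-n/200}$ on the closed unit disc.
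By Lemma~\ref{lem:interp}, we get a negligible polynomial by interpolating values of size at most $4\tau$ at no more than $3e$ points of $[-1,1]$ that are at least $2/n$ apart.

\begin{lemma}\label{lem:jensen}
If $\eta$ is a sufficiently small absolute constant, then the following holds for every negligible $E$.
Let $Z(R)$ be the number of zeros of $G-E$ in $|t|\le R$, counted with multiplicity. Then
\[ 1.99e\le Z(\sigma/\eta)\le Z(\eta)\le2.01e. \]
\end{lemma}
\begin{proof}
Since $2^{-O(e)}\sigma^{2e}\ge2^{-o(n)}$, the maximum modulus $\widetilde\Phi$ of $G-E$ also satisfies Proposition~\ref{prop:growth}.
Let $J(R)$ be the mean of $\log|G-E|$ on the circle $|t|=R$, where $2\sigma\le R\le1/4$.
The function $\log(|G-E|/\widetilde\Phi(R))$ is subharmonic and nonpositive on $|t|\le R$.
The Poisson kernel of this disc is at least $1/3$ at points with $|t|\le R/2$.
Hence
\[ \log\widetilde\Phi(R/2)-\log\widetilde\Phi(R)\le\tfrac13\bigl(J(R)-\log\widetilde\Phi(R)\bigr)\le0. \]
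The left side is $O(e)$, so $J(R)=2e\log R+O(e)$.
By Jensen's formula,
\[ \int_r^R\frac{Z(s)}s\,ds=J(R)-J(r)=2e\log(R/r)+O(e)\qquad(2\sigma\le r<R\le1/4). \]
The function $Z$ is nondecreasing.
Taking $(r,R)=(\eta,1/4)$ gives $Z(\eta)\le2e+O(e/\log(1/\eta))$.
Taking $(r,R)=(2\sigma,\sigma/\eta)$ gives $Z(\sigma/\eta)\ge2e-O(e/\log(1/\eta))$.
The implied constants do not depend on $\eta$, so the lemma follows.
\end{proof}

We now fix such an $\eta$, and define
\[ S=\{j\text{ even}: 0<j<n,\ G(t_j)\le2\tau\}. \]
By Lemma~\ref{lem:G}, each $j\in S$ has $|G(t_j)|\le2\tau$ and $F(j)\le3\tau$, while every other even $j$ has $F(j)\ge\tau$.
So \eqref{eq:slack} gives
\begin{equation}\label{eq:outside}
\sum_{\substack{0<j<n\\ j\text{ even},\ j\notin S}}B_j\le\theta/\tau.
\end{equation}
Split $S$ into $S_0$, $S_1$, and $S_2$ according as $|t_j|\le\sigma/\eta$, or $\sigma/\eta<|t_j|\le\eta$, or $|t_j|>\eta$.

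\subsection{The central zeros}

A \emph{run} is a set of consecutive even integers.

\begin{proposition}\label{prop:central}
We have $|S_0\cup S_1|\le2.01e$ and $|S_1|\le0.02e$.
Moreover, $S_0$ is a disjoint union of at most $1.01e$ runs.
\end{proposition}
\begin{proof}
Choose $U\subseteq S_0\cup S_1$ of size $\min(3e,|S_0\cup S_1|)$, and let $E$ interpolate $G$ at the points $t_j$ with $j\in U$.
Then $E$ is negligible and $G-E$ vanishes at these points, so $|U|\le Z(\eta)\le2.01e$.
Hence $U=S_0\cup S_1$, and $|S_1|\le Z(\eta)-Z(\sigma/\eta)\le0.02e$.

Consider a maximal run in $S$ that meets $S_0$.
Moving from an element of $S_0$ by at most $3e$ steps of size $2$ changes $t_j$ by at most $12\sigma^2$, and so keeps $|t_j|\le\eta$.
Since $|S_0\cup S_1|<3e$, the run and the two even integers flanking it all satisfy $|t_j|\le\eta$.

Choose a constant $\lambda\in(2\tau,3\tau)$ that is smaller than $G(t_j)$ for all even $j\notin S$ with $0<j<n$.
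Then $G-\lambda$ is negative on the run and positive at both flanks, so it has two zeros strictly between the flanks.
Different runs give different zeros.
Lemma~\ref{lem:jensen} with $E=\lambda$ shows that there are at most $2.01e/2$ such runs.
Their intersections with $S_0$ are again runs.
\end{proof}

\subsection{The outer zeros}

Outside the disc $|t|\le\eta$ we use the signs of the coefficients.
Dividing $G$ by a linear factor that vanishes in $(\eta,1)$ lowers the largest index at which a coefficient can be positive, but changes the norm very little.
This cannot be done many times.

\begin{proposition}\label{prop:outer}
We have $|S_2|=O(e/\log(1/\sigma))$.
\end{proposition}
\begin{proof}
Assume that $S_2$ is nonempty.
At least half of its elements lie on one side of $n/2$.
Replacing these $j$ by $n-j$ if necessary, we get a set $U$ of at least $|S_2|/2$ positive integers, all of the same parity, with $t_j>\eta$ and $F(j)\le3\tau$.

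If they are even, then $|G(t_j)|\le4\tau$ for $j\in U$.
If they are odd, then Lemma~\ref{lem:G} gives $G(t_j)\le4\tau$ and $G(t_{j-1})\ge-\tau$, so $|G|\le4\tau$ somewhere in $[t_j,t_{j-1}]$.
Put $r=\min(|U|,2e)$.
In both cases there are points $s_1,\dots,s_r\in(\eta,1]$, at least $2/n$ apart, with $|G(s_l)|\le4\tau$.
None of them equals $1$, because $G(1)\ge1-\tau$.

Let $H=\Delta_{s_1}\cdots\Delta_{s_r}G=\sum_lh_lk_l$.
Then
\begin{equation}\label{eq:division}
G=E+H\prod_{l=1}^r(t-s_l),
\end{equation}
where $E$ interpolates $G$ at the $s_l$ and is therefore negligible.
In particular $H(1)\ge1/2$.
By Lemma~\ref{lem:divide}, for $i\le D$ the polynomial $H_i=\Delta_{s_1}\cdots\Delta_{s_r}k_i$ is a nonnegative combination of $k_0,\dots,k_{i-r}$, and it is zero if $i<r$.
As $g_i\le0$ for $i>2e$, it follows that $h_l\le0$ for $l>2e-r$.
The Cauchy--Schwarz inequality and the bound $\binom nl\le\sigma^{-2l}e^l/l!$ now give
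\begin{equation}\label{eq:Hlower}
\frac12\le\sum_{l\le2e-r}h_l\le\|H\|\Biggl(\sum_{l\le2e-r}\binom nl\Biggr)^{1/2}\le2^{O(e)}\sigma^{r-2e}\|H\|.
\end{equation}

We next bound $\|H\|$.
By the mean value theorem for divided differences, $H_i(1)=k_i^{(r)}(\xi)/r!$ for some $\xi\in(\eta,1)$.
The polynomial $k_i$ is a product of factors $(t-z)/(1-z)$ with $|z|<\eta$.
Each factor lies in $(0,1]$ at $\xi$ and has derivative at most $2$.
So $H_i(1)\le2^r\binom nr\le2^{o(n)}$, and therefore
\[ |H(t_j)|\le\sum_i|g_i|H_i(1)\le2^{o(n)}\qquad\text{for all }j. \]
We use this bound on the set $t>\eta/2$, whose $\mu$-measure is at most $\exp(-\eta^2n/8)$ by Hoeffding's inequality.
For $t\le\eta/2$, \eqref{eq:division} gives $|H|\le(2/\eta)^r|G-E|$.
By Lemma~\ref{lem:coef},
\[ \|H\|\le(2/\eta)^r\bigl(\|G\|+2^{-n/200}\bigr)+2^{o(n)}\exp(-\eta^2n/16)\le(2/\eta)^r2^{O(e)}\sigma^{2e}. \]

Substituting in \eqref{eq:Hlower} gives $(\eta/(2\sigma))^r\le2^{O(e)}$, so $r=O(e/\log(1/\sigma))$.
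In particular $r<2e$, which means that $r=|U|\ge|S_2|/2$.
\end{proof}

\section{Divisibility of dual weights}\label{sec:div}

Let $(m)_2$ denote the largest power of $2$ dividing a positive integer $m$.
The results of the previous section bound the power of $2$ in the product of the elements of $S$.
This is where we need $e\ge2$.

\begin{proposition}\label{prop:twoadic}
We have $|S|\le3e$ and $\prod_{j\in S}(2j)_2\le\sigma^{-1.6e}$.
\end{proposition}
\begin{proof}
The first claim follows from Propositions~\ref{prop:central} and~\ref{prop:outer}.
For the second, let $j_1,\dots,j_m$ be distinct positive integers in an interval of length $\ell$, ordered so that $(j_1)_2\ge\dots\ge(j_m)_2$.
The first $l$ of them are multiples of $(j_l)_2$, so $(l-1)(j_l)_2\le\ell$.
Hence
\begin{equation}\label{eq:spacing}
\prod_{l=1}^m(j_l)_2\le(j_1)_2\frac{\ell^{m-1}}{(m-1)!}.
\end{equation}
We apply this three times; an empty set simply contributes a factor of $1$.

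A run of $m$ elements has $\ell=2(m-1)$, so its product is at most $6^m(j_1)_2$.
At a total cost of $2^{O(e)}$, we may therefore replace each run of $S_0$ by one of its elements.

There are $m\le1.01e$ of these representatives, and they lie in an interval of length $n\sigma/\eta=e/(\eta\sigma)$.
Since $(j_1)_2\le n=e\sigma^{-2}$, \eqref{eq:spacing} bounds their contribution by $2^{O_\eta(e)}\sigma^{-m-1}$.

Finally, $S_1\cup S_2$ has $r\le0.03e$ elements, and \eqref{eq:spacing} with $\ell=n$ bounds their contribution by $2^{O(e)}\sigma^{-2r}$.

As $e\ge2$, we have $m+1+2r\le1.07e+1\le1.57e$.
The factors $2^{|S|}$ and $2^{O_\eta(e)}$ are absorbed by $\sigma^{-0.03e}$.
\end{proof}

We now show that a code needs a larger power of $2$.
The tool is a variant of Delsarte's annihilator polynomial \cite{Delsarte73}.
For $f\colon\F_2^n\to\mathbb R$, put
\[ \hat f(y)=2^{-n}\sum_xf(x)(-1)^{\langle x,y\rangle},\qquad(\Lambda f)(x)=\sum_{|x'-x|=1}\bigl(f(x)-f(x')\bigr). \]
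The operator $\Lambda$ preserves integer-valued functions and multiplies $\hat f(y)$ by $2|y|$.

Let $u(x)$ be the sum of $1_\cC(x+x')$ over the four vectors $x'$ in the span of $(1,1,\dots,1)$ and $(1,0,\dots,0)$.
Then
\[ \hat u(y)=\bigl(1+(-1)^{|y|}\bigr)\bigl(1+(-1)^{y_1}\bigr)\widehat{1_\cC}(y). \]
So $u$ has mean $2\rho$, and $\hat u(y)=0$ if $|y|$ is odd or equal to $n$.
Since $\sum_{|y|=j}\widehat{1_\cC}(y)^2=(\rho/2)^2B_j$, we also have $\sum_{|y|=j}\hat u(y)^2\le4\rho^2B_j\le B_j$.

Define
\[ \alpha(z)=\prod_{j\in S}(2j-z),\qquad v=\alpha(\Lambda)u. \]
The function $v$ is integer-valued and has mean $2\rho\alpha(0)>0$.
By Parseval's identity and \eqref{eq:outside}, its variance $V$ satisfies
\begin{equation}\label{eq:variance}
V\le(2n)^{2|S|}\,\theta/\tau.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem is false, the sequence \eqref{eq:setup} can be chosen with $\theta=0$.
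Then $v$ is constant, so $2\rho\alpha(0)$ is a positive integer.
The denominator of $2\rho$ is a power of $2$, so $2\rho\,(\alpha(0))_2$ is also a positive integer.
But by \eqref{eq:rho} and Proposition~\ref{prop:twoadic} it is at most $2\sigma^{0.4e}<1$.
\end{proof}

When $\theta>0$, the mean of $v$ is only close to an integer, and the denominator of $\rho$ no longer helps.
We work instead on a large ball on which $v$ is exactly constant.
Such balls, along with binomial multipliers and addition of the complemented code, are also used by Liu \cite[Section 5]{Liu} for $d=6$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If the theorem is false, the sequence \eqref{eq:setup} can be chosen so that
\begin{equation}\label{eq:range}
\log(1/\sigma)\big/\sqrt{\log n}\to\infty.
\end{equation}
Then $e\log n=o(n)$, so \eqref{eq:rho} and \eqref{eq:variance} give $V\le2^{-0.82n}$.

Let $m$ be an integer nearest to the mean $2\rho\alpha(0)$.
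No value of $v$ is closer to the mean than $m$ is, so
\[ |m-2\rho\alpha(0)|\le\sqrt V<2\rho\le2\rho\alpha(0). \]
Thus $0<m\le4\rho\alpha(0)$.
Every other integer is at distance at least $1/2$ from the mean, so $v\ne m$ on at most a fraction $4V$ of $\F_2^n$.
By the entropy bound, a Hamming ball of radius $0.253n$ has at most $2^{0.817n}$ points.
Since $4V\cdot2^{0.817n}<1$, there is a point $x$ such that $v=m$ on the whole ball of radius $0.253n$ about $x$.

Put $N=\lfloor(1+\eta)n/4\rfloor$, and define
\[ \beta(z)=\binom{z/4-1}{N}\prod_{j\in S_2}(2j-z),\qquad W=\prod_{j\in S_0\cup S_1}2j. \]
Each $j\in S_0\cup S_1$ is even and satisfies $1\le j/2\le N$, so the binomial coefficient vanishes at $z=2j$.
Hence $\beta=\psi\alpha$ for a polynomial $\psi$, with $\psi(0)=(-1)^N/W$ and $\deg\psi\le N\le0.253n$.
The value $(\psi(\Lambda)v)(x)$ depends only on the values of $v$ in our ball, and $\Lambda$ annihilates constants.
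Therefore
\[ (-1)^N\frac mW=(\psi(\Lambda)v)(x)=(\beta(\Lambda)u)(x)=\sum_{|y|\text{ even}}\beta(2|y|)\,\hat u(y)(-1)^{\langle x,y\rangle}. \]

Now $\beta(2j)$ is an integer for every even $j$, and $2^n\hat u(y)$ is an integer.
So the denominator of $m/W$ is a power of $2$, and $(W)_2\,m/W$ is a positive integer.
By \eqref{eq:rho} and Proposition~\ref{prop:twoadic},
\[ 1\le(W)_2\frac mW\le4\rho\,(W)_2\prod_{j\in S_2}2j\le4\sigma^{0.4e}(2n)^{|S_2|}. \]
Proposition~\ref{prop:outer} and \eqref{eq:range} give $|S_2|\log(2n)=o(e\log(1/\sigma))$.
The right side therefore tends to $0$, a contradiction.
\end{proof}

\end{document}
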